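# Version Spaces and Repeated Enlargement: A Strict Hierarchy of Learnable Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the consistency problem for a concept class is hard, the usual remedy is to fit the data with a larger class, as when 3-term DNF is replaced by 3-CNF. This paper asks how many times the remedy can be repeated. A class has *depth* at least $k$ if it is efficiently learnable by a second class, which is efficiently learnable by a third, and so on for $k$ steps. If learners need only be computable, every learnable class is known to have infinite depth. We show that for polynomial-time learners every finite depth occurs, assuming that one-way functions exist. For each $k$ we give classes $C^0\subseteq\dots\subseteq C^k$ such that data consistent with one can be efficiently fitted by the next, while no choice of classes and learners carries $C^0$ through $k+1$ steps. We also give a class that can be enlarged forever without reaching a properly learnable class.

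## 1 Introduction

The *version space* of a sample is the set of concepts in a given class that agree with it [Mit82]. Hirsh, Mishra, and Pitt [HMP04] showed that the main operations on version spaces are tractable exactly when the consistency problem is. For classes whose consistency problem is hard, they recommend a device of Pitt and Valiant [PV88]: move to a larger class. Finding a consistent 3-term DNF formula is NP-hard, but finding a consistent 3-CNF formula is easy.

In this example one move settles the matter, because the larger class can fit its own data. Suppose instead that we know only that the larger class can fit data from the smaller one. Once a hypothesis is used to label examples for another learner, the larger class becomes a class of targets, and it may need enlarging in turn. Can this process always be continued? If it can be continued for ten steps, can it be continued for eleven? If it never has to stop, can it be made to settle on a class that fits its own data?

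We call the greatest possible number of steps the *depth* of the original class. Depth 0 means that the class is not efficiently learnable. Every subclass of a properly learnable class has infinite depth.

Earlier work suggests that there might be nothing in between. The closest result is due to Delle Rose, Kozachinskiy, Rojas, and Steifer [DKRS23]. Answering a question from [AAB+21, Ste22], they proved that every computably learnable class lies in a class with a computable proper learner. The computable analogue of depth is therefore always 0 or $\infty$. In polynomial time, the converses of Occam's razor [BP92, Sch90] show that a learner can be made to output short consistent hypotheses, but they do not show that those hypotheses are learnable. Vadhan [Vad17] and Daskalakis and Golowich [DG24] obtain learners from algorithms that merely decide consistency, which again concerns a single step.

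We show that, if one-way functions exist, all three questions have negative answers.

- For every $k\ge1$ there is a class of depth exactly $k$. In particular, some efficiently learnable class can be learned only by hypothesis classes that are not efficiently learnable.
- There is a class that admits an infinite chain of enlargements, although no chain from it ever reaches a properly learnable class.

The lower bounds allow arbitrary intermediate classes and nonuniform learners. The upper bounds use deterministic linear algebra. We know of no earlier example of a class of finite positive depth.

Here is the idea for depth 1. Examples are indexed by the points $(i,a)$ of a plane over a finite field. The label is a pseudorandom function of $i$, and each example carries a share of the key. There is one exceptional curve, on which the shares carry no information and the target is negative. Enough positive examples reveal the key, so the class is learnable.

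The curve, however, encodes the solution of a hard search problem. If an accurate hypothesis treated the curve differently from the rest of the plane, list decoding would recover that solution. The hypothesis must therefore extend the pseudorandom labels to most of the curve. A second learner whose examples come from the curve then faces a pseudorandom function without its key. To obtain depth $k$ we nest $k$ such curves, so that each learner is forced to lose one of them and is able to keep the rest.

Several ingredients are borrowed. Pseudorandom labels accompanied by information about the key appear in the separations of Blum [Blu94], Decatur, Goldreich, and Ron [DGR99], and Servedio [Ser00]. Fischlin [Fis01] derives a different hierarchy from one-way functions, one that counts rounds of queries. Our shares combine polynomial secret sharing [Sha79] with the encoding of circuits by quadratic and square span programs [GGPR13, DFGK14].

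Section 2 gives definitions and states the main theorem. Section 3 constructs the classes. Section 4 shows that $k$ enlargements are possible, and Section 5 that $k+1$ are not. Section 6 treats infinite chains and variations of the model.

## 2 Definitions and Notation

**Concepts and version spaces.** A concept class is a sequence $C=(C_n)$. Here $C_n$ is a set of subsets of $X_n$, and $X_n$ consists of the binary strings of some length polynomial in $n$. We identify a set with its indicator function. For positive examples $P$ and negative examples $N$, the version space is
$$C_{P,N}=\{c\in C_n: P\subseteq c,\ N\cap c=\emptyset\}.$$

**Learning and depth.** We use one parameter for both accuracy and confidence.

**Definition 2.1** *$C$ is* learnable by *$H$, written $C\to H$, if there is a randomized algorithm with the following property. Given $n$, $\varepsilon\in(0,1/2]$, and independent examples from any distribution on $X_n$ labeled by any $c\in C_n$, it runs in time polynomial in $n/\varepsilon$. With probability at least $1-\varepsilon$, it outputs a circuit that computes a member of $H_n$ with error at most $\varepsilon$. If $H\to H$, then $H$ is* properly learnable.

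**Definition 2.2** *The* depth *of $C$ is the supremum of the lengths $k$ of chains $C=H^0\to H^1\to\dots\to H^k$.*

The chains we construct are increasing. Our lower bounds do not assume this.

The arrow can be read in terms of version spaces. Say that $H$ *fits* $C$ if a polynomial-time algorithm, given $n$, $P$ and $N$ with $C_{P,N}\ne\emptyset$, outputs a circuit for a member of $H_{P,N}$. If $H$ fits $C$ and $\log|H_n|$ is polynomially bounded, then $C\to H$ by Occam's razor [BEHW87]. Conversely, $C\to H$ gives a randomized fitting algorithm, obtained by running the learner on the uniform distribution over the sample [PV88].

**Theorem 2.3** *Suppose that one-way functions exist. For every $k\ge1$ there are classes $C^0\subseteq\dots\subseteq C^k$, whose concepts have polynomial-size circuits, such that:*

*(i) $C^{j+1}$ fits $C^j$ for $0\le j<k$, by a deterministic algorithm.*

*(ii) $C^j$ has depth exactly $k-j$ for $0\le j\le k$.*

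**One-way functions.** Throughout, one-way functions are secure against polynomial-size circuits. We use two consequences of their existence.

The first is a pseudorandom function family [GGM86, HILL99]. This is a polynomial-time computable family $f_\kappa:\{0,1\}^n\to\{0,1\}$, for $\kappa\in\{0,1\}^n$, such that polynomial-size oracle circuits have negligible advantage in distinguishing $f_\kappa$, for uniform $\kappa$, from a uniformly random function.

The second is a hard search problem. A *system* of size $n$ is a pair $\psi=(M,b)$, where $M$ is an $n\times n$ matrix, $b$ is a vector of length $n$, and all entries lie in $\{-2,\dots,2\}$. A *solution* is a vector $z\in\{0,1\}^n$ with $Mz=b$. Reading the equations modulo a prime $p>2n+2$ does not change the solutions. The following standard fact is proved in the appendix.

**Lemma 2.4** *If one-way functions exist, there are distributions $\mathcal D_n$ on systems of size $n$ with exactly one solution, such that polynomial-size circuits find the solution of $\psi\sim\mathcal D_n$ with only negligible probability.*

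**List decoding.** We use Sudan's algorithm in the following form.

**Lemma 2.5 ([Sud97])** *Let $p$ be prime, $t>0$, and $E\subseteq\mathbb F_p^2$ with $|E|\le t^2/(4n)$. In time polynomial in $p$ and $n$, one can list all polynomials of degree less than $n$ whose graphs contain at least $t$ points of $E$.*

The points of $E$ need not have distinct first coordinates.

## 3 Concepts with Hidden Curves

**Shares.** Let $\psi=(M,b)$ be a system of size $n$ with exactly one solution $z$, and let $p>2n+2$ be prime. Let $A\in\mathbb F_p[X]$ be the polynomial of degree less than $n$ with $(A(1),\dots,A(n))=z$. The *curve* of $\psi$ is $\{(i,A(i)):i\in\mathbb F_p\}$. We call the first coordinate of a point its *abscissa*.

Let $U_\psi$ be the vector space of triples $(\alpha,\beta,\sigma)$, with $\alpha,\beta\in\mathbb F_p[X]$ and $\sigma\in\mathbb F_p$, that satisfy
$$\deg\alpha\le n-1,\qquad \deg\beta\le 2n-2,$$
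$$\beta(r)=\alpha(r)\ \text{ for } r=1,\dots,n,\qquad M(\alpha(1),\dots,\alpha(n))^{\mathsf T}=\sigma b.$$
A basis of $U_\psi$ can be computed without knowing $z$. We call $\sigma$ the *secret* of the triple. Its *share* at a point $(i,a)\in\mathbb F_p^2$ is
$$\big(\alpha(i)-\sigma a,\ \ \beta(i)-\sigma a^2\big).$$

**Lemma 3.1** *(a) A triple in $U_\psi$ is determined by its shares at any $2n-1$ points that lie off the curve and have distinct abscissas. It can be computed from $\psi$, the points, and the shares in time polynomial in $n$ and $\log p$.*

*(b) Choose a triple uniformly among those in $U_\psi$ with secret $\sigma$. The joint distribution of its shares at all points of the curve does not depend on $\sigma$.*

**Proof:** (a) Shares are linear in the triple. It suffices to show that a triple whose shares at the given points all vanish is zero, since Gaussian elimination then gives the algorithm.

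If $\sigma=0$, then $\alpha$ and $\beta$ each have $2n-1$ roots, so both are zero. Otherwise, scale so that $\sigma=1$. At each given point $(i,a)$ we have $\beta(i)=a^2=\alpha(i)^2$, and the degree bounds give $\beta=\alpha^2$. Hence $\alpha(r)^2=\alpha(r)$ for $r=1,\dots,n$, and $(\alpha(1),\dots,\alpha(n))$ is a solution of $\psi$. By uniqueness $\alpha=A$. The given points then lie on the curve, a contradiction.

(b) The triple $(A,A^2,1)$ belongs to $U_\psi$, and its shares on the curve are zero. Adding $\sigma(A,A^2,1)$ is thus a bijection from the triples with secret 0 to those with secret $\sigma$, and it preserves all shares on the curve. □

**Tables.** Fix $k\ge1$ and let $n\ge4$. A *table* $\tau$ consists of:

- a prime $p$ with $2n+2<p<2^n$, and a key $\kappa\in\{0,1\}^n$;
- systems $\psi_1,\dots,\psi_k$ of size $n$, with unique solutions $z_1,\dots,z_k$ and corresponding polynomials $A_1,\dots,A_k$;
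- for each $l=1,\dots,k$ and each bit of the string $s_l=(z_{l+1},\dots,z_k,\kappa)$, a triple in $U_{\psi_l}$ whose secret is that bit.

The triples that share $s_l$ form *layer $l$*. Note that $s_l$ includes the solutions of the later systems, but not $z_l$.

A *cell* is a vector $u=(i,a_1,\dots,a_k)\in\mathbb F_p^{k+1}$, and $i$ is its abscissa. The example at $u$ is
$$x_\tau(u)=\big((p,\psi_1,\dots,\psi_k),\ u,\ t(u)\big),$$
where $t(u)$ lists, for every $l$, the shares at $(i,a_l)$ of all triples in layer $l$. We call the first component the *header*. Examples are encoded as strings of a fixed length $O(k^2n^2)$, and $X_n$ is the set of all strings of that length. Put
$$\phi(u)=(1,i,\dots,i^{2n-2},a_1,a_1^2,\dots,a_k,a_k^2).$$
By the definition of shares, $t(u)=T\phi(u)$ for a matrix $T$ that depends only on $\tau$.

Viewing $i$ as an $n$-bit string, define the sets of cells
$$\Gamma_l=\{u:a_l=A_l(i)\},\qquad K_j=\{u:f_\kappa(i)=1\}\setminus(\Gamma_{j+1}\cup\dots\cup\Gamma_k)$$
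for $1\le l\le k$ and $0\le j\le k$. Thus $K_{l-1}=K_l\setminus\Gamma_l$, and membership in $K_l$ can be computed from $p$ and $s_l$.

**The classes.** The lower bound will use only the concepts $x_\tau(K_0)$. The remaining concepts provide hypotheses for learners that have seen only part of a table.

Let $\Pi_j$ be the space of polynomials over $\mathbb F_p$ in $i,a_1,\dots,a_j$ of total degree at most $jn$. Its dimension is at most $(kn+1)^{k+1}$. Let $\mathcal Z_j$ consist of the sets of cells that are common zero sets of subspaces of $\Pi_j$. Multiplying a subspace by $a_{j+1}-A_{j+1}(i)$ shows that, for $j<k$,
$$Z\in\mathcal Z_j\quad\Longrightarrow\quad Z\cup\Gamma_{j+1}\in\mathcal Z_{j+1}.\tag{1}$$
Every set of cells has a *$j$-closure*, the least member of $\mathcal Z_j$ containing it. This is the common zero set of all polynomials in $\Pi_j$ that vanish on the given cells, so equations for it can be found by Gaussian elimination.

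**Definition 3.2** *For $0\le j\le k$, the class $C^j_n$ consists of the following concepts, where $\tau$ ranges over tables and $W$ over subspaces of $\mathbb F_p^{2n-1+2k}$:*

- *the* plain *concepts $\{x_\tau(u):\phi(u)\in W,\ u\notin Z\}$, with $Z\in\mathcal Z_k$;*
- *the* keyed *concepts $\{x_\tau(u):\phi(u)\in W,\ u\in K_j\setminus Z\}$, with $Z\in\mathcal Z_j$.*

For fixed $k$, these concepts have polynomial-length descriptions and polynomial-size circuits. In particular, $\log|C^j_n|$ is polynomially bounded. Since $K_j\setminus Z=K_{j+1}\setminus(Z\cup\Gamma_{j+1})$, implication (1) gives $C^j\subseteq C^{j+1}$. Taking $W$ to be the whole space and $Z=\emptyset$ shows that $x_\tau(K_0)\in C^0_n$. Taking $W=0$ gives the empty concept.

## 4 Enlarging $k$ Times

This section uses no cryptographic assumption.

**Theorem 4.1** *For $0\le j<k$, the class $C^{j+1}$ fits $C^j$ by a deterministic algorithm.*

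**Proof:** Suppose that $P$ and $N$ are consistent with a concept $c\in C^j_n$, defined by $\tau$, $W$ and $Z$. If $P$ is empty, output the empty concept. Otherwise read the header from a positive example. Call the cells of the examples in $P$ *positive cells*.

Let $V$ be the span of the vectors $(\phi(u),t(u))$ over the positive cells. Call a string *spanned* if it has the form $(\text{header},u,t)$, with this same header and with $(\phi(u),t)\in V$. This condition can be tested in polynomial time.

Let $W'\subseteq W$ be the span of $\phi(u)$ over the positive cells. Then $V=\{(w,Tw):w\in W'\}$. Hence the spanned strings are exactly the examples $x_\tau(u)$ with $\phi(u)\in W'$.

Let $Q$ be the set of cells of the spanned examples in $N$. The algorithm has two steps.

1. Compute the $k$-closure $Z'$ of $Q$. If it contains no positive cell, output the set of spanned strings whose cells lie outside $Z'$.
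2. Otherwise, recover $s_{j+1}$ from the positive examples by Lemma 3.1(a). Compute the $(j+1)$-closure $Z''$ of $Q\cap K_{j+1}$. Output the set of spanned strings whose cells lie in $K_{j+1}\setminus Z''$.

Any output of Step 1 is a plain concept consistent with $P$ and $N$. We consider three cases.

*The concept $c$ is plain.* Since $W'\subseteq W$, we have $Q\subseteq Z$, and hence $Z'\subseteq Z$. No positive cell lies in $Z$, so Step 1 succeeds.

*The concept $c$ is keyed, and the positive cells have at most $2n-2$ distinct abscissas.* The vectors $(1,i,\dots,i^{2n-2})$ for any $2n-1$ distinct values of $i$ are linearly independent. Every cell in $Q$ therefore shares its abscissa with a positive cell, and so has $f_\kappa(i)=1$. It follows that
$$Q\subseteq Z\cup\Gamma_{j+1}\cup\dots\cup\Gamma_k.$$
The right side belongs to $\mathcal Z_k$ by (1), and it contains no positive cell. Again Step 1 succeeds.

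*The concept $c$ is keyed, and the positive cells have at least $2n-1$ distinct abscissas.* Suppose that Step 2 is reached. The positive cells lie in $K_j$, and so outside $\Gamma_{j+1}$. Lemma 3.1(a) thus recovers every triple of layer $j+1$, and with them $s_{j+1}$. Moreover,
$$Q\cap K_{j+1}\subseteq Z\cup\Gamma_{j+1}.$$
The right side belongs to $\mathcal Z_{j+1}$ and contains no positive cell, so $Z''$ contains no positive cell. The output includes $P$, excludes $N$, and is the keyed concept of $C^{j+1}_n$ defined by $\tau$, $W'$ and $Z''$.

All the linear algebra takes place in dimension $n^{O(k)}$, and it yields a polynomial-size circuit for the output. □

## 5 No Chain Is Longer

We prove the lower bound one length at a time. Let $F$ and $F'$ be sets of concepts over $X_n$. Write $F\to_d F'$ if, for every $\varepsilon\in(0,1/2]$, the task in Definition 2.1 is performed for $F$ and $F'$ by a randomized circuit of size at most $(n/\varepsilon)^d$.

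**Theorem 5.1** *Suppose that one-way functions exist. For all integers $k,d\ge1$ there is an $n_0(k,d)$ such that, for $n\ge n_0(k,d)$, there is no chain*
$$C^0_n=F_0\to_d F_1\to_d\dots\to_d F_{k+1}.$$

**Proof:** Suppose that such a chain exists for a large $n$. We show by induction that, for most tables, $F_j$ contains a concept that imitates $K_j$ on the intersection of the first $j$ curves. The last learner will then predict $f_\kappa$.

*Parameters.* Put $\eta=1/(16(k+2))$ and $\varepsilon_{k+1}=\eta$. For $l=k+1,k,\dots,1$ in turn, set
$$m_l=\lceil(n/\varepsilon_l)^d\rceil,\qquad \delta_{l-1}=\frac{\eta}{m_l},\qquad \varepsilon_{l-1}=\frac{\delta_{l-1}^3}{96n}.$$
Choose a prime $p$ with $1/\delta_0<p\le2/\delta_0$. For $1\le l\le k+1$ we have
$$1/p\le\delta_{l-1}\le\varepsilon_l\le\eta,\qquad m_l\,\delta_{l-1}=\eta.\tag{2}$$
The number $p^{k+1}$ of cells is bounded by a polynomial in $n$ that depends only on $k$ and $d$. Also $2n+2<p<2^n$ for large $n$.

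Let $L_l$ be the circuit that learns $F_{l-1}$ by $F_l$ at accuracy $\varepsilon_l$. It uses at most $m_l$ examples. We read a malformed output as the empty concept.

*A random table.* Draw $\psi_1,\dots,\psi_k$ independently from $\mathcal D_n$, and draw $\kappa$ uniformly. Then draw each triple independently and uniformly, subject to its prescribed secret. Let $D_0$ be the set of all cells, and let
$$D_j=\Gamma_1\cap\dots\cap\Gamma_j.$$
Say that a concept $h$ *differs from* a set of cells $K$ at $u$ if $h(x_\tau(u))\ne K(u)$. Let $\mathcal E_j$ be the event that some $h\in F_j$ differs from $K_j$ on at most a $\delta_j$ fraction of $D_j$. Since $x_\tau(K_0)\in F_0$, we have $\Pr[\mathcal E_0]=1$.

For convenience put $K_{k+1}=K_k$. For $1\le l\le k+1$, *experiment $l$* draws $m_l$ independent uniform cells $u$ from $D_{l-1}$. It labels each example $x_\tau(u)$ by $K_l(u)$ and runs $L_l$, obtaining a hypothesis $h_l$.

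**Claim 1.** *Fix a table in $\mathcal E_{l-1}$. With probability at least $1-3\eta$, the hypothesis $h_l$ belongs to $F_l$ and differs from $K_l$ on at most a $3\varepsilon_l$ fraction of $D_{l-1}$.*

Let $h\in F_{l-1}$ witness $\mathcal E_{l-1}$. For $l\le k$, the sets $K_{l-1}$ and $K_l$ differ only within $\Gamma_l$, which occupies a $1/p$ fraction of $D_{l-1}$. For $l=k+1$ they are equal. By (2), $h$ therefore differs from $K_l$ on at most a $2\delta_{l-1}$ fraction of $D_{l-1}$.

Compare the experiment with a run of $L_l$ that uses the same cells and coins but takes its labels from $h$. The two runs coincide except with probability at most $2m_l\delta_{l-1}=2\eta$. Except with probability at most $\varepsilon_l\le\eta$, the second run returns a member of $F_l$ within $\varepsilon_l$ of $h$ on $x_\tau(D_{l-1})$. Since $\varepsilon_l+2\delta_{l-1}\le3\varepsilon_l$, the claim follows.

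**Claim 2.** *For $l\le k$, the list $(x_\tau(u))_{u\in D_{l-1}}$ can be sampled in polynomial time, with its correct conditional distribution, from the systems, $\kappa$, and the solutions $z_r$ with $r\ne l$. For $l=k+1$, it can be sampled from the systems and their solutions, without $\kappa$.*

The solutions $z_1,\dots,z_{l-1}$ determine $D_{l-1}$. In a layer $r<l$, the list involves only shares on the curve of $\psi_r$. By Lemma 3.1(b), we may sample that layer with all secrets equal to 0. In a layer $r\ge l$, the string $s_r$ is known, since it does not include $z_l$. We sample its triples by linear algebra, using uniform field elements as coins. When $l=k+1$, every layer is of the first kind. This proves the claim.

**Claim 3.** *For $1\le l\le k$, we have $\Pr[\mathcal E_l]\ge\Pr[\mathcal E_{l-1}]-4\eta$.*

Partition $D_{l-1}$ into $p^2$ equal *fibers* according to the value of $(i,a_l)$. The set $D_l$ is the union of the $p$ fibers over the curve of $\psi_l$. After experiment $l$, let $E\subseteq\mathbb F_p^2$ consist of the pairs in whose fiber $h_l$ differs from $K_l$ on more than a $\delta_l/2$ fraction of the cells. Put $t=\delta_lp/2$. Let $\mathcal B$ be the event that $|E|\le t^2/(4n)$ and the curve of $\psi_l$ contains at least $t$ points of $E$.

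We first bound $\Pr[\mathcal B]$. Membership in $K_l$ can be computed without $z_l$. By Claim 2, we can therefore run experiment $l$ and compute $E$ in polynomial time without $z_l$. When $\mathcal B$ occurs, Lemma 2.5 produces a list containing $A_l$. Testing the values at $1,\dots,n$ of each listed polynomial against $\psi_l$ then finds $z_l$.

Apart from $\psi_l$, this procedure uses the other systems, their solutions, $\kappa$, and its coins. All of these are independent of $\psi_l$. Fixing them at their best values gives a polynomial-size circuit that solves $\psi_l\sim\mathcal D_n$ with probability at least $\Pr[\mathcal B]$. By Lemma 2.4, $\Pr[\mathcal B]\le\eta$ for large $n$.

Now suppose that the conclusion of Claim 1 holds and $\mathcal B$ fails. This has probability at least $\Pr[\mathcal E_{l-1}]-4\eta$. By Markov's inequality,
$$|E|\le\frac{3\varepsilon_l}{\delta_l/2}\,p^2=\frac{\delta_l^2p^2}{16n}=\frac{t^2}{4n}.$$
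Since $\mathcal B$ fails, fewer than $t$ of the $p$ fibers of $D_l$ are indexed by $E$. Thus $h_l$ differs from $K_l$ on at most a fraction $t/p+\delta_l/2=\delta_l$ of $D_l$. As $h_l\in F_l$, the event $\mathcal E_l$ holds. This proves the claim.

*The last learner.* Claim 3 gives $\Pr[\mathcal E_k]\ge1-4k\eta$. The set $D_k$ has exactly one cell for each abscissa $i$, and $K_{k+1}$ labels that cell by $f_\kappa(i)$.

Consider the following test of an oracle $O:\{0,1\}^n\to\{0,1\}$. Draw the systems together with their solutions, and sample the examples on $D_k$ as in Claim 2. Run experiment $k+1$, with labels $O(i)$. Draw one more uniform cell of $D_k$, and accept if $h_{k+1}$ labels its example as $O$ does.

If $O=f_\kappa$ for uniform $\kappa$, Claim 1 shows that the test accepts with probability at least
$$1-4k\eta-3\eta-3\varepsilon_{k+1}=1-(4k+6)\eta>3/4.$$
If $O$ is a random function, the last label is independent of the prediction unless its abscissa was drawn before. The test then accepts with probability at most
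$$1/2+m_{k+1}/p\le1/2+\eta.$$
Fixing the systems, their solutions, and the coins at their best values gives a polynomial-size oracle circuit with advantage greater than $1/5$. This contradicts pseudorandomness.

The sizes of all the circuits above are bounded by polynomials that depend only on $k$ and $d$. Hence the threshold on $n$ does not depend on the chain. □

**Proof of Theorem 2.3:** Part (i) is Theorem 4.1. With Occam's razor it gives $C^0\to C^1\to\dots\to C^k$, so $C^j$ has depth at least $k-j$. A longer chain from $C^j$, prefixed by $C^0\to\dots\to C^j$, would give a chain of length $k+1$ from $C^0$. Its finitely many learners would satisfy $\to_d$ for a common $d$ and all large $n$, contrary to Theorem 5.1. □

## 6 Beyond Finite Depth

**Chains that never close.** The familiar reason for infinite depth is a chain that reaches a properly learnable class and stays there. It is not the only reason.

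**Theorem 6.1** *If one-way functions exist, there are classes $B^0\subseteq B^1\subseteq\cdots$ with $B^j\to B^{j+1}$ for every $j$, such that no chain starting at $B^0$ visits any class twice. In particular, no chain from $B^0$ reaches a properly learnable class.*

**Proof:** Write $C^{k,j}$ for the class $C^j$ built with $k$ layers. The algorithm of Theorem 4.1 is a single program that takes $k$, $j$ and $n$ as parameters. For each $k$, choose an integer $e_k$ such that, for all $n\ge4$:

- an example, prefixed by encodings of $k$ and $n$, fits in $n^{e_k}$ bits;
- $\log|C^{k,k}_n|\le n^{e_k}$;
- the program takes time at most $n^{e_k}(m+1)^2$ on $m$ examples.

Choose $n_k\ge\max\{4,n_0(k,ke_k)\}$ so that the lengths $q_k=n_k^{e_k}$ are strictly increasing. We define $B^j_q$ over $\{0,1\}^q$. For $q=q_k$, it is $C^{k,\min(j,k)}_{n_k}$, with every example prefixed by $k$ and $n_k$ and padded to length $q$. For other $q$, it contains only the empty concept.

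Fix $j$. To fit $B^j$ by $B^{j+1}$, output the empty concept if $P=\emptyset$. Otherwise read $k$ and $n_k$ from a positive example. If $k>j$, apply Theorem 4.1, which takes time polynomial in $q$ and the sample size. The finitely many lengths with $k\le j$ are handled by exhaustive search through a fixed list of concepts. Since $\log|B^{j+1}_q|\le q$, Occam's razor gives $B^j\to B^{j+1}$.

Suppose that a chain from $B^0$ visits a class twice. Repeating the cycle gives an infinite chain that uses only finitely many learners. At length $q_k$, restrict every class to the prefixed and padded strings, and remove the prefix and padding. Every step is then performed by circuits of size at most $(q_k/\varepsilon)^d$, for one constant $d$ independent of $k$. For $k\ge d$, this is at most $(n_k/\varepsilon)^{ke_k}$. The first $k+1$ steps contradict the choice of $n_k$. □

**Deciding consistency.** In [HMP04], a consistency algorithm need only report whether the version space is empty. The proof of Theorem 5.1 uses a hypothesis only through its values on an explicit list of polynomially many examples. A decision algorithm for $H$ can supply such values, by labeling the examples one at a time without letting the version space collapse. If $H$ has polynomial VC dimension and contains the target, a polynomial-size sample makes the resulting labels accurate [BEHW89]. Both lower bounds therefore remain valid when steps of this weaker kind are allowed.

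**Hypothesis size.** As in [PV88, HMP04], our classes have no separate size parameter. The proof of Theorem 5.1 calls each learner only at an inverse-polynomial accuracy. It therefore also covers classes graded by size, provided that targets of size $s$ yield hypotheses of size polynomial in $n$, $s$ and $\log(1/\varepsilon)$. One takes $F_l$ to be the concepts below a suitable polynomial size bound. The proof does not cover a model in which hypothesis size, and with it the next learner's allowance of examples, may grow as an arbitrary power of $1/\varepsilon$.

**The assumption.** Some hardness assumption is needed. If $\mathrm P=\mathrm{NP}$, the circuits of any fixed polynomial size form a properly learnable class, and every class with polynomial-size circuits has infinite depth.

Our definition of a table includes the promise that its systems have unique solutions. Given an injective one-way function $g$, we can instead allow only systems that encode an equation $g(w)=y$. A table, presented with its solutions, can then be recognized in polynomial time, and the proofs are unchanged.

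## 7 Final Remarks

An efficient algorithm for finding consistent concepts keeps every hypothesis in a class to which the same algorithm applies again. Efficient learnability alone gives no such guarantee. If one-way functions exist, the classes of depth at least $1,2,3,\dots$ form a strictly decreasing hierarchy, and even an infinite chain of enlargements need not lead to proper learning.

Our classes were designed for this purpose, and it would be interesting to find a natural class of finite positive depth. We also do not know whether a class can have chains of every finite length but no infinite chain. If one can, depth has a nontrivial refinement taking ordinal values.

## A Proof of Lemma 2.4

We first translate a circuit of NAND gates into a system, using a linear encoding of gates as in [DFGK14]. Introduce one variable for each wire. For a gate with inputs $u,v$ and output $w$, introduce a further variable $y$ and the equation
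$$u+v+2w-y=2.$$
For Boolean $u,v,w$, a Boolean $y$ satisfying this equation exists exactly when $w=\mathrm{NAND}(u,v)$, and it is then unique. Add an equation setting the output wire to 1. Pad to size $n$ with variables constrained to be 0 and with trivial equations. The solutions of the system correspond bijectively to the satisfying inputs of the circuit.

Valiant and Vazirani [VV86] give a randomized polynomial-time transformation of circuits with $r$ inputs that has two properties. Every satisfying input of the new circuit satisfies the old one. If the old circuit is satisfiable, the new one has exactly one satisfying input with probability $\Omega(1/r)$.

Let $g$ be a one-way function, and let $r=\lfloor n^\gamma\rfloor$. Draw $w\in\{0,1\}^r$ uniformly. From $g(w)$, form the circuit that tests whether $g(w')=g(w)$. Apply the Valiant–Vazirani transformation, and translate the result into a system. For a sufficiently small constant $\gamma>0$ and all large $n$, this system fits in size $n$. Let $\mathcal D_n$ be its distribution conditioned on having exactly one solution.

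The unconditioned system can be generated in polynomial time from $g(w)$ alone, and any solution of it gives a preimage of $g(w)$. A polynomial-size circuit that solves $\psi\sim\mathcal D_n$ with probability $\rho$ therefore gives a circuit of size polynomial in $r$ that inverts $g$ with probability $\Omega(\rho/r)$. Hence $\rho$ is negligible. □
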